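\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tw}{\tilde{w}}

\title{Sharp limits of Karcher mean averaging in\\ Riemannian SVRG on the Grassmann manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riemannian stochastic variance reduced gradient algorithm (R-SVRG) of Kasai, Sato, and Mishra can restart each epoch from the Karcher mean of the preceding one. We determine how far the guarantees for this option extend beyond geodesic convexity. Consider an average of $N$ $\beta$-smooth losses that is gradient dominated, with condition number $\kappa$, around an isolated minimizer. Let $\eta$ be the step-size and $m$ the epoch length. The algorithm converges when $\beta\eta m$ is small, but it can stay away from all critical points forever when $\beta\eta m$ lies between an absolute constant and $(\ln 2/\sqrt2-o(1))\kappa^{3/2}$. A matching local convergence theorem shows that the exponent and the constant $\ln 2/\sqrt2$ are exact. The failure persists under decay step-sizes, so the original global convergence theorem is false for this option without a restriction on the epoch lengths. A second example shows that long epochs need $\beta\eta=O(\kappa^{-2})$. Consequently, the best-tuned algorithm has complexity $\min\{N\kappa,\,N+\kappa^{7/2}\}$, up to a factor $\log\kappa$. For $N\le\kappa^{5/2}$, averaging therefore removes the worst-case benefit of variance reduction.
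\end{abstract}

\section{Introduction}

We consider the minimization of $f(w)=\frac1N\sum_{n=1}^N f_n(w)$, where $N$ is large and $w$ lies on a Riemannian manifold. The {\it stochastic variance reduced gradient} (SVRG) algorithm \cite{JZ} works in epochs. Each epoch evaluates one full gradient, at a point called the {\it snapshot}, and uses it to correct $m$ stochastic steps of size $\eta$. The next snapshot is the last of these iterates, a random one, or their average. For convex losses, Jensen's inequality makes the average a safe choice \cite{XZ}. On a compact manifold, however, only constant functions are geodesically convex.

Kasai, Sato, and Mishra \cite{KSM} extend SVRG to the Grassmann manifold (R-SVRG), with the {\it Karcher mean} as the average. They state a global convergence theorem under decay step-sizes, following Bonnabel \cite{Bon}. They also derive a local linear rate for the Karcher mean in a neighborhood where $f$ is strongly convex. The journal version \cite{SKM} keeps the mean in the local analysis, but states global convergence only for the last iterate. Zhang, Reddi, and Sra \cite{ZRS} carry the Euclidean analysis of \cite{Reddi} over to manifolds. They cover non-convex and {\it gradient dominated} functions, including the leading eigenvector problem, without averaging. Karimi, Nutini, and Schmidt \cite{KNS} analyze SVRG under gradient dominance when the $f_n$ are convex. Tripuraneni et al.\ \cite{TFBJ} study Riemannian averaging near a strict minimizer, and Chae and Kim \cite{CK} discuss the weakness of guarantees for averaged points in non-convex problems. To our knowledge, no earlier work determines when restarting from the average converges under gradient dominance, even in the Euclidean space.

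This paper gives the answer. Let $\beta$ be the smoothness constant and $\kappa$ the condition number. Under strong convexity, the rate in \cite{KSM} is a contraction once $\beta\eta m\gg\kappa$ and $\beta\eta\ll\kappa^{-1}$. Under gradient dominance, we show that these two conditions become
\[
\beta\eta m\ \ge\ (c_*+o(1))\,\kappa^{3/2}\quad\text{and}\quad \beta\eta\ll\kappa^{-2},\qquad\text{where } c_*:=\frac{\ln2}{\sqrt2}.
\]
One example shows that the first condition is sharp, including its constant, unless $\beta\eta m=O(1)$. Another shows that the order of the second is sharp. Convergence is thus not monotone in the epoch length: short and very long epochs are safe, and those in between are not.

We borrow several ideas. The bound on the length of a gradient curve by the square root of the optimality gap is the classical argument of \L ojasiewicz; see Bolte et al.\ \cite{BDLM}. Gupta, Balakrishnan, and Ramdas \cite{GBR} show that such curves can be polynomially long in $\kappa$. We need to control the time average of the curve, and to steer it back to the starting point. Our second example is a Brownian ratchet in the sense of statistical physics \cite{Rei}. It uses the drift that noise induces along a valley, which Li, Wang, and Arora \cite{LWA} study for stochastic gradient descent. We analyze it with a perturbed test function \cite{KY}.

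Section \ref{Sec:Gr} fixes the geometry and the problem class, and Section \ref{Sec:Alg} recalls the algorithm. Section \ref{Sec:Main} states the examples and the matching guarantees. Section \ref{Sec:Comp} derives the complexity. Complete proofs are in Sections {\bf A}, {\bf B}, and {\bf C} of the supplementary material.

\section{Grassmann manifold and gradient dominated problems}
\label{Sec:Gr}

{\bf Grassmann manifold.} Let $\M={\rm Gr}(r,d)$, of dimension $k=r(d-r)$. The distance between two subspaces is the Euclidean norm of their principal angles. The sectional curvature lies in $[0,2]$ and the injectivity radius is $\pi/2$ \cite{BZA}. Hence the closed ball $B(p,\pi/8)$ is convex, and $\dist(\cdot,p)$ is convex on it. Nonnegative curvature gives, for short tangent vectors $v$,
\begin{equation}
\label{Eq:hinge}
\dist(\Exp_w v,p)^2\le\dist(w,p)^2-2\langle v,\Log_w p\rangle+\|v\|^2 ;
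\end{equation}
see \cite{ZS}. The logarithm $\Log$ and the parallel translation $P^{w\leftarrow z}$ refer to a shortest geodesic, chosen arbitrarily if there are several. A Karcher mean \cite{Kar} of $w_1,\dots,w_m$ is any global minimizer of $\sum_t\dist(\cdot,w_t)^2$.

{\bf Gradient dominated problems.} A function $f$ is {\it $\beta$-smooth} if
\[
\|\grad f(w)-P^{w\leftarrow z}\grad f(z)\|\le\beta\dist(w,z)\qquad\text{for all } w,z\in\M.
\]
Throughout, every $f_n$ is $\beta$-smooth. Fix $w^*\in\M$ and write $|w|=\dist(w,w^*)$. For $0<\sigma\le\beta$, let $\F(\beta,\sigma)$ be the class of $\beta$-smooth functions such that
\begin{equation}
\label{Eq:PL}
\|\grad f(w)\|^2\ \ge\ 2\sigma\,(f(w)-f(w^*))\ >\ 0\qquad\text{whenever } 0<|w|\le\pi/8 .
\end{equation}
This is gradient dominance, or the Polyak--\L ojasiewicz condition. We put $\kappa=\beta/\sigma$. Condition (\ref{Eq:PL}) holds if $w^*$ is critical and ${\rm Hess}f\succeq\sigma I$ on the ball, which is the type of assumption made in \cite{KSM}.

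A basic example is the principal component analysis (PCA) cost $f_{\rm PCA}=\frac12\sum_i\sin^2\theta_i$, where the $\theta_i$ are the principal angles to $w^*$. If $\Pi_*$ is the projector onto $w^*$, its second derivative at an orthonormal basis $U$ in the direction $v$ is $\tr(v^Tv\,U^T\Pi_*U)-\tr(v^T\Pi_*v)$. Its squared gradient norm is $\sum_i\sin^2\theta_i\cos^2\theta_i$. Thus $f_{\rm PCA}\in\F(1,1/2)$, and its Hessian at $w^*$ is the identity.

\section{R-SVRG with Karcher mean snapshots}
\label{Sec:Alg}

{\bf Algorithm \ref{Alg}} is R-SVRG with the Karcher mean version of {\bf option I} in \cite{KSM}. We call $T_s=\eta_sm_s$ the {\it epoch time}, and drop the subscript $s$ when the parameters are fixed. An epoch costs $N+2m_s$ component gradients, and computing the mean is counted as free.

\begin{algorithm}
\caption{R-SVRG with Karcher mean snapshots.}
\label{Alg}
\begin{algorithmic}[1]
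\REQUIRE Initial point $\tw^0$, step-sizes $\eta_s>0$, and epoch lengths $m_s\ge1$.
\FOR{$s=1,2,\dots$}
\STATE Set $w_0=\tw^{s-1}$ and evaluate $\grad f(w_0)$.
\FOR{$t=1,\dots,m_s$}
\STATE Draw $i$ uniformly from $\{1,\dots,N\}$, independently of the past.
\STATE $\xi_t=\grad f_i(w_{t-1})-P^{w_{t-1}\leftarrow w_0}\bigl(\grad f_i(w_0)-\grad f(w_0)\bigr)$.
\STATE $w_t=\Exp_{w_{t-1}}(-\eta_s\xi_t)$.
\ENDFOR
\STATE Let $\tw^s$ be a Karcher mean of $w_1,\dots,w_{m_s}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given the past, $\xi_t$ has mean $\grad f(w_{t-1})$. Both of these vectors lie within $\beta\dist(w_{t-1},w_0)$ of $P^{w_{t-1}\leftarrow w_0}\grad f(w_0)$. As in the local theorem of \cite{KSM}, we measure progress at the snapshots $\tw^s$.

\section{Main result: limits of convergence}
\label{Sec:Main}

We begin with short epochs, for which smoothness alone is enough.

\begin{Prop}
\label{Prop:short}
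If $\beta T_s\le1/4$ for all $s$, then every run of {\bf Algorithm \ref{Alg}} satisfies
\[
f(\tw^s)\le f(\tw^{s-1})-\tfrac1{11}T_s\|\grad f(\tw^{s-1})\|^2 .
\]
If also $\sum_sT_s=\infty$, then $f(\tw^s)$ converges and $\|\grad f(\tw^s)\|\to0$.
\end{Prop}

The next theorem shows that $1/4$ cannot be replaced by a large constant, however small the step-sizes are.

\begin{Thm}
\label{Thm:trap}
For every $c\in(0,c_*)$ there is $\tau=\tau(c)$ with the following property. Let $k\ge2$ and $\tau\le\beta T\le c\kappa^{3/2}$. For every sufficiently small $\rho>0$, there exist a $C^\infty$ function $f\in\F(\beta,\sigma)$, a compact set $\K\subset\{\rho<|w|<2\rho\}$ with nonempty interior, and $a_0>0$ such that the following hold whenever $\tw^0\in\K$, $\eta_s\le1/\beta$, and $|T_s-T|\le T/\tau$ for all $s$.
\begin{enumerate}
\item[(i)] If $f_n=f$ for all $n$, then $\tw^s\in\K$ for all $s$.
\item[(ii)] For any $\beta$-smooth $f_1,\dots,f_N$ with average $f$, we have $\tw^s\in\K$ for all $s$ with probability at least $1-2k\sum_se^{-a_0/\eta_s}$.
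\end{enumerate}
\end{Thm}
\begin{proof}[Proof outline]
The snapshot lies on a terrace that slopes gently away from $w^*$. The iterates follow the terrace, fall into a valley, and return along it. A slow twist of the landscape places their mean on the terrace again. Section \ref{App:A} proves this theorem and {\bf Proposition \ref{Prop:short}}.
\end{proof}

Take $\eta_s=\eta_1/s^2$ and $m_s=\lceil T/\eta_s\rceil$. Summed over all iterations, the step-sizes diverge and their squares converge. Since $\M$ is compact, all hypotheses of the global convergence theorem in \cite[Section 4]{KSM} hold. Yet, for small $\eta_1$, the gradient norms at the snapshots stay bounded away from zero with probability as close to one as we like. That theorem is therefore false for the Karcher mean when the $m_s$ are unrestricted. For bounded $m_s$ and step-sizes that are constant in each epoch, {\bf Proposition \ref{Prop:short}} applies from some epoch on. The last-iterate theorem of \cite{SKM} is not affected.

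We now show that the failure ends at $c_*\kappa^{3/2}$.

\begin{Thm}
\label{Thm:long}
There is an absolute constant $C$ with the following property. Let $f\in\F(\beta,\sigma)$, fix $\eta$ and $m$ with $\nu:=\kappa\sqrt{8\beta\eta}\le1$, and put
\[
q=\bigl(c_*+C\kappa^{-1/3}+C\nu\bigr)\frac{\kappa^{3/2}}{\beta T}+C\nu .
\]
Let $|\tw^0|\le\pi/32$, and let $A_s$ be the event that all iterates of the first $s$ epochs lie in $B(w^*,\pi/32)$. Then
\[
\E\bigl[|\tw^s|^2\,1_{A_s}\bigr]\le q^2\,\E\bigl[|\tw^{s-1}|^2\,1_{A_{s-1}}\bigr].
\]
If $q<1$, all the events $A_s$ hold with probability at least $1-C(\kappa+\sigma T)|\tw^0|^2/(1-q^2)$.
\end{Thm}
\begin{proof}[Proof outline]
After a short transient, the optimality gap is at most about $\beta|w_0|^2/4$. This gap must pay for any movement away from $w^*$ and for the return. The time integral of the distance is largest when the iterates turn back at time $(\ln2)/\sigma$. See Section \ref{App:B}.
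\end{proof}

For any $c>c_*$, we get $q<1$ whenever $\beta T\ge c\kappa^{3/2}$, provided that $\kappa$ is large and $\nu$ is small. The last theorem shows that the requirement $\beta\eta=O(\kappa^{-2})$ is also necessary.

\begin{Thm}
\label{Thm:ratchet}
There is an absolute constant $C$ with the following property. Let $k\ge5$, $N\ge2$, $\kappa\ge C$, $C\kappa^{-2}\le\beta\eta\le1$, and $\beta\eta m\ge C\kappa$. For every sufficiently small $\rho>0$, there exist $\beta$-smooth $C^\infty$ functions $f_1,\dots,f_N$ with average in $\F(\beta,\sigma)$ and a point $\tw^0$ with $|\tw^0|=2\rho$ such that, with probability at least $1-C/\kappa$,
\[
|\tw^s|>|\tw^0|\qquad\text{for all } 1\le s\le\kappa^4/m .
\]
\end{Thm}
\begin{proof}[Proof outline]
A valley with a periodically varying cross-section converts sampling noise into directed motion. The snapshot selects the direction, and the iterates are carried to the opposite side of $w^*$. See Section \ref{App:C}.
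\end{proof}

Both examples have a non-degenerate minimizer. They are consistent with the local theorem of \cite{KSM}, because their snapshots lie outside the neighborhood where $f$ is convex.

\section{Complexity comparisons}
\label{Sec:Comp}

Let $\mathcal{C}(N,\kappa)$ be the smallest gradient budget for which some fixed $\eta\le1/\beta$, $m$, and $\rho_0>0$ achieve the following. For every problem with $f\in\F(\beta,\sigma)$ and every $\tw^0$ with $|\tw^0|\le\rho_0$, with probability at least $1/2$, some snapshot computed within the budget satisfies $|\tw^s|\le|\tw^0|/2$.

\begin{Cor}
For $k\ge5$, $N\ge2$, and sufficiently large $\kappa$, there are absolute constants $c,C>0$ such that
\[
c\,\min\{N\kappa,\ N+\kappa^{7/2}\}\ \le\ \mathcal{C}(N,\kappa)\ \le\ C\min\{N\kappa\log\kappa,\ N+\kappa^{7/2}\}.
\]
\end{Cor}
\begin{proof}
With $m=1$ and $\eta=1/\beta$, the algorithm is gradient descent, and each step multiplies the gap by at most $1-1/\kappa$. For small $\rho_0$, induction and {\bf Lemma \ref{Lem:QG}} give $|\tw^s|^2\le\kappa(1-1/\kappa)^s|\tw^0|^2$. This proves the first upper bound. For the second, take $\nu$ to be a small constant and $\beta T$ a large multiple of $\kappa^{3/2}$, so that $q\le1/4$ and $m=O(\kappa^{7/2})$. By {\bf Theorem \ref{Thm:long}} and Markov's inequality, one epoch suffices when $\rho_0$ is small.

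For the lower bound, let $\tau=\tau(c_*/2)$ and distinguish three cases.

If $\beta T\le\tau$, take every $f_n$ equal to $2\sigma f_{\rm PCA}$. The iterates of an epoch stay within $(e^{2\sigma T}-1)|w_0|=O(|w_0|/\kappa)$ of $w_0$. By {\bf Lemma \ref{Lem:mean}}, their mean stays within twice this distance. Hence $\Omega(\kappa)$ epochs are needed, each of cost at least $N$.

If $\tau\le\beta T\le c_*\kappa^{3/2}/2$, no budget suffices, by {\bf Theorem \ref{Thm:trap}}(i).

If $\beta T\ge c_*\kappa^{3/2}/2$, then either $\beta\eta=O(\kappa^{-2})$, which forces $m=\Omega(\kappa^{7/2})$, or {\bf Theorem \ref{Thm:ratchet}} shows that more than $\kappa^4$ inner steps are needed. In both cases one full gradient is needed as well.
\end{proof}

Table \ref{Tab} places this result next to the known guarantees. At $N=\kappa^{5/2}$, for instance, the cost is of order $\kappa^{7/2}$ with averaging, against $O(\kappa^{8/3}\log\kappa)$ without it.

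\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Algorithm & Assumption & Cost of halving the distance\\
\hline
R-SVRG, Karcher mean \cite{KSM} & strongly convex & $O(N+\kappa^2)$\\
R-SVRG, no averaging \cite{ZRS} & gradient dominated & $O((N+N^{2/3}\kappa)\log\kappa)$\\
Gradient descent & gradient dominated & $O(N\kappa\log\kappa)$\\
R-SVRG, Karcher mean (here) & gradient dominated & $\tilde\Theta(\min\{N\kappa,N+\kappa^{7/2}\})$\\
\hline
\end{tabular}
\caption{Gradient complexities. The first two rows presuppose that the iterates remain where the assumption holds. The symbol $\tilde\Theta$ hides at most a factor $\log\kappa$.}
\label{Tab}
\end{table}

\section{Conclusion}

Under gradient dominance, Karcher mean snapshots can fail for $\beta\eta m$ between a constant and $(\ln2/\sqrt2-o(1))\kappa^{3/2}$, and long epochs require $\beta\eta=O(\kappa^{-2})$. Both limits are matched by a convergence theorem, and together they determine the complexity up to a logarithm. The examples are built in the Euclidean space, so they also apply to averaged Euclidean SVRG. We have not determined the exact constant at the lower end of the failure range, nor whether such failure can occur for the PCA cost itself.

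\clearpage
\appendix
\begin{center}{\bf\LARGE Supplementary material}\end{center}

\section{Global convergence and its failure}
\label{App:A}

We first record two standard facts. From now on, $h=f-f(w^*)$.

\begin{Lem}
\label{Lem:mean}
A Karcher mean $\bar w$ of $w_1,\dots,w_m\in B(p,R)$ satisfies $\sum_t\Log_{\bar w}w_t=0$ and $\bar w\in B(p,2R)$. If $R\le\pi/16$, then $\dist(\bar w,p)\le\frac1m\sum_t\dist(w_t,p)$.
\end{Lem}
\begin{proof}
The identity follows from (\ref{Eq:hinge}) and the minimality of $\bar w$. Comparison with $p$ shows that some $w_t$ is within $R$ of $\bar w$, so $\bar w\in B(p,2R)$. For the last claim, assume $\bar w\ne p$ and let $v$ be the gradient of $\dist(\cdot,p)$ at $\bar w$. Convexity gives $\dist(w_t,p)\ge\dist(\bar w,p)+\langle v,\Log_{\bar w}w_t\rangle$, and we average over $t$.
\end{proof}

\begin{Lem}
\label{Lem:QG}
If $f\in\F(\beta,\sigma)$ and $|w|\le\pi/16$, then $\sigma|w|^2\le2h(w)\le\beta|w|^2$.
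\end{Lem}
\begin{proof}
Smoothness gives the upper bound. While the gradient flow from $w$ is in $B(w^*,\pi/8)$, condition (\ref{Eq:PL}) shows that $\sqrt{2h/\sigma}$ decreases at least as fast as arc length increases. The flow either leaves this ball or converges to $w^*$. In both cases it covers a length of at least $|w|$ inside the ball.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:short}]
Consider one epoch, with mean $\bar w$, and put $g=\|\grad f(w_0)\|$. From $\|\xi_t\|\le g+\beta\dist(w_{t-1},w_0)$ we obtain $\beta\dist(w_t,w_0)\le(e^{\beta T}-1)g\le0.3g$. So $\xi_t$ and $\grad f(w_{t-1})$ are within $0.3g$ of one vector of norm $g$. It follows that $\|\xi_t\|\le1.3g$ and, by polarization, that $\langle\xi_t,\grad f(w_{t-1})\rangle\ge0.4g^2$. Therefore
\[
f(w_t)\le f(w_0)-t\eta(0.4-0.845\beta\eta)g^2 .
\]
Next, average the inequalities $f(w_t)\ge f(\bar w)+\langle\grad f(\bar w),\Log_{\bar w}w_t\rangle-\frac\beta2\dist(\bar w,w_t)^2$. The linear terms cancel by {\bf Lemma \ref{Lem:mean}}. Comparing $\bar w$ with the point of index $(m+1)/2$ on the broken geodesic through the iterates, we bound the average of $\dist(\bar w,w_t)^2$ by $(1.3\eta g)^2(m^2-1)/12$. Hence
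\[
f(\bar w)\le f(w_0)-\frac{(m+1)\eta}2\,(0.4-0.845\beta T)g^2\le f(w_0)-\frac{Tg^2}{11}.
\]
Let $g_s$ be the value of $g$ in epoch $s$. Since $f$ is bounded, $f(\tw^s)$ converges and $\sum_sT_sg_s^2<\infty$. {\bf Lemma \ref{Lem:mean}} gives $\dist(\bar w,w_0)\le2.6Tg$, and so $|g_{s+1}^2-g_s^2|\le7\beta T_sg_s^2$. Thus $g_s^2$ converges, and its limit is zero if $\sum_sT_s=\infty$.
\end{proof}

{\bf Transfer from the Euclidean space.} We use the coordinates $w=\Exp_{w^*}(\rho z)$, $z\in\R^k$, and divide the metric and all costs by $\rho^2$. This leaves the algorithm, $\beta$, and $\sigma$ unchanged. As $\rho\to0$, the metric converges to the Euclidean one in $C^\infty$ on bounded sets. Uniformly on such sets,
\begin{equation}
\label{Eq:flat}
\Exp_zv=z+v+o(1)\|v\|^2,\qquad\Log_zz'=z'-z+o(1),\qquad P^{z'\leftarrow z}=I+o(1).
\end{equation}
By {\bf Lemma \ref{Lem:mean}}, every Karcher mean of points in a bounded set is then their arithmetic mean plus $o(1)$, uniformly in the number of points.

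\begin{Lem}
\label{Lem:transfer}
Let $\beta'<\beta$, $\sigma<\sigma'$, and $\sigma\le\beta/4$. Let $F\in C^\infty(\R^k)$ satisfy $F(0)=0$, $\inf_{z\ne0}F(z)/\|z\|^2>0$, $\|\nabla^2F\|\le\beta'$, and $\|\nabla F\|^2\ge2\sigma'F$. Suppose that $F-Q$ and its gradient are bounded for a quadratic form $Q$ with $\sigma'I\preceq\nabla^2Q\preceq\beta'I$. Then, for any ball $\Omega\subset\R^k$ and all small $\rho$, there are $C^\infty$ functions $f^\rho\in\F(\beta,\sigma)$ whose rescalings converge to $F$ in $C^2(\Omega)$ as $\rho\to0$.
\end{Lem}
\begin{proof}
Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For large $R$, replace $F$ by $Q+\vartheta(z/R)(F-Q)$. On $R\le\|z\|\le2R$, the new Hessian is within $O(1/R)$ of a convex combination of $\nabla^2F$ and $\nabla^2Q$. The new value and gradient are within $O(1)$ of those of $Q$.

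Outside radius $2R$, replace $Q$ by $(1-\theta)Q+\theta\beta\|z\|^2/4$. Here $\theta=\theta(\|z\|)$ rises from $0$ to $1$ on a bounded interval, with $\|z\||\theta'|+\|z\|^2|\theta''|\le1/R$. A slowly varying function of $\log\|z\|$ has this property. The derivatives of $\theta$ contribute $O(\|z\|/R)$ to the gradient and $O(1/R)$ to the Hessian.

For large $R$, we obtain $\hat F=\beta\|z\|^2/4+\phi$ with $\phi$ compactly supported. It equals $F$ on $\Omega$, is bounded below by a positive multiple of $\|z\|^2$, and satisfies the two differential inequalities with some $\beta''<\beta$ and $\sigma''>\sigma$. Put $f^\rho=\frac\beta2f_{\rm PCA}+\rho^2\phi(z)$. Its rescaling has zero value and gradient at $0$, and converges to $\hat F$ in $C^2$ on bounded sets. The errors in value and gradient are thus $o(1)\|z\|^2$ and $o(1)\|z\|$. For small $\rho$, the Hessian bound $\beta$ and (\ref{Eq:PL}) therefore hold on the support of $\phi$. Elsewhere they hold because $\frac\beta2f_{\rm PCA}\in\F(\beta/2,\beta/4)$.
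\end{proof}

{\bf The twist.} Fix a small $\eps>0$ and identify $\R^2$ with $\mathbb{C}$. Choose $R_1=R_1(\eps)$ and a smooth nondecreasing function $\theta$, equal to $-3\pi/2$ on $[0,10]$ and to $0$ on $[R_1,\infty)$, with $u\theta'(u)+u^2|\theta''(u)|\le\eps$. Define
\[
\Theta(z)=\Theta_1(z)+i\Theta_2(z)=e^{i\theta(\|z\|)}z .
\]
This map preserves norms. The singular values of $D\Theta$ lie in $[1-\eps,1+\eps]$, and $\|D^2\Theta(z)\|=O(\eps/\|z\|)$. With $\omega=\|z\|\theta'(\|z\|)$ and $\psi=\arg\Theta(z)$, a calculation in polar coordinates gives
\begin{equation}
\label{Eq:twist}
\langle\nabla\Theta_1,\nabla\Theta_2\rangle=\omega(\cos2\psi-\omega\sin\psi\cos\psi)\ \ge\ 0\qquad\text{if }|\Theta_2|\le3 .
\end{equation}
For the inequality, note that $\omega=0$ if $\|z\|\le10$, while $|\sin\psi|\le0.3$ otherwise.

{\bf The terrace and the valley.} Put $b=1/\sqrt2$, $X_1=(1-\eps)b/2$, $J=[-\eps,X_1]$, and $Y=4R_1+20$. We choose four smooth functions.
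\begin{itemize}
\item $S$ is even, with $S(0)=0$, $S''(0)>0$, $S'>0$ on $(0,1)$, $S=1$ on $[1,\infty)$, and $|S''|\le4+\eps$. It is obtained by smoothing the piecewise quadratic step with second derivative $\pm4$.
\item $a$ satisfies $0<a\le1/4+\eps$, equals $b^2/2-bX$ for $X\in J$, and is constant outside a bounded interval.
\item $p_1$ has compact support and values in $[0,1]$, and equals $1$ exactly on $J$.
\item $p_2$ is even, nonincreasing on $[0,\infty)$, equal to $1$ exactly on $[-1,1]$, and supported in $[-2,2]$. It does not depend on $\eps$.
\end{itemize}
For $\delta>0$ and $(z,z')\in\R^2\times\R^{k-2}$, define
\begin{align*}
\Phi(X,y)&=\tfrac12X^2+a(X)S(y)+\tfrac\eps2y^2\bigl(1-p_1(X)p_2(y/Y)\bigr),\\
F(z,z')&=\Phi\bigl(\delta\Theta_1(z),\Theta_2(z)\bigr)+\tfrac14\|z'\|^2 .
\end{align*}
We have $\Phi=X^2/2$ in the {\it valley} $y=0$, and $\Phi=(b-X)^2/2$ on the {\it terrace} $J\times[1,Y]$. For $y>0$, all terms of $\Phi_y$ are nonnegative, and $\Phi_y$ vanishes only on the terrace.

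\begin{Lem}
\label{Lem:F}
There is an absolute constant $A$ such that, for small $\eps$ and $\delta\le\delta_0(\eps)$, the function $F$ satisfies the hypotheses of {\bf Lemma \ref{Lem:transfer}} with $\beta=\beta_\eps:=1+A\eps$ and $\sigma=(1-A\eps)\delta^2$.
\end{Lem}
\begin{proof}
The function $\Phi-(X^2+\eps y^2)/2$ is bounded together with its derivatives. Moreover, $\Phi$ is positive away from the origin and has a positive definite diagonal Hessian there. This gives the growth conditions, with $Q=(\delta^2x^2+\eps y^2)/2+\|z'\|^2/4$ for $z=(x,y)$.

We have $|\Phi_{yy}|\le1+O(\eps)$ with an absolute constant. So $\Phi(\delta x,y)$ has Hessian norm at most $1+O(\eps)$ for small $\delta$, and its gradient norm is at most $2\|(x,y)\|$. By the chain rule, composition with $\Theta$ preserves the bound $1+O(\eps)$.

It remains to prove, for small $\delta$, that
\[
\Phi_X^2+\delta^{-2}\Phi_y^2\ \ge\ 2(1-\eps)\Phi ,
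\]
since this gives $\|\nabla F\|^2\ge2(1-\eps)^3\delta^2F$. The quadratic expansions at the origin and at infinity prove it outside a compact annulus that does not depend on $\delta$. In the annulus, consider the compact set where $\Phi_X^2\le2(1-\eps)\Phi$. It does not meet $\{\Phi_y=0\}$, on which $\Phi_X^2=2\Phi$. Hence $\Phi_y^2$ has a positive lower bound on this set, and a small $\delta$ suffices.
\end{proof}

Let $\K_0\subset\R^k$ be the closed ball of radius $\eps$ around $(1+2\eps)e_1$, and put
\[
I_\eps=b\ln\frac b{b-X_1}=\frac1{\sqrt2}\ln\frac2{1+\eps}.
\]

\begin{Lem}
\label{Lem:orbit}
Let $(z_t,z_t')$ be gradient descent on $F$, started in $\K_0$, with step-size $\eta\le1/\beta_\eps$. As $\delta\to0$ with $\eps$ fixed,
\[
\delta^3\eta\sum_{t=1}^m(z_t,z_t')\to I_\eps e_1,
\]
uniformly in $k$, the initial point, $\eta$, and all $m$ with $\eta m\ge\delta^{-3}/10$.
\end{Lem}
\begin{proof}
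The coordinate $z'$ decouples, and $\eta\sum_t\|z'_t\|=O(1)$. Write $z_t=(x_t,y_t)$ and $\mathsf{X}_t=\delta x_t$. The {\it duration} of a phase is $\eta$ times its number of steps, and its {\it contribution} is the sum of $\eta\delta^2\mathsf{X}_t$ over the phase. Constants may depend on $\eps$.

{\it Phase 1: leaving the twist.} On $\K_0$ we have $\Theta(z)=iz$, so $|\Theta_1|\le\eps$ and $\Theta_2\ge1+\eps$. Follow an integral curve of $\nabla\Theta_1$ from such a point, up to parameter $2R_1+7$. By (\ref{Eq:twist}), $\Theta_2\ge1+\eps$ all along it. The speed is at most $2$, so $\|z\|\le Y-4$. Since $\Theta_1$ grows at rate at least $1/2$, it exceeds $R_1+2$ from parameter $2R_1+6$ on.

For small $\delta$, the map $(\delta\Theta_1,\Theta_2)$ sends a fixed neighborhood of these curves into the terrace. In this neighborhood,
\[
z_{t+1}=z_t+\eta\delta\,(b-\delta\Theta_1(z_t))\,\nabla\Theta_1(z_t).
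\]
This is Euler's scheme for the fixed field $\nabla\Theta_1$, with steps between $\eta\delta/3$ and $\delta$. It converges uniformly as $\delta\to0$. After a duration $O(1/\delta)$, during which $\|z_t\|\le Y$, we thus have $R_1+1<x_t\le Y$ and $1\le y_t\le Y$. The contribution is $o(1)$.

In Phases 2--4 we have $x_t>R_1$, so $\Theta$ is the identity and
\[
\mathsf{X}_{t+1}=\mathsf{X}_t-\eta\delta^2\Phi_X,\qquad y_{t+1}=y_t-\eta\Phi_y .
\]
Since $0\le\Phi_y\le\beta_\eps y$ for $y\ge0$, the sequence $y_t$ is nonnegative and nonincreasing in these phases.

{\it Phase 2: the terrace.} Until $\mathsf{X}_t$ first exceeds $X_1$, the value $y_t$ is constant and $b-\mathsf{X}_{t+1}=(1-\eta\delta^2)(b-\mathsf{X}_t)$. The duration is $\delta^{-2}(I_\eps/b+o(1))$. Summing $\eta\delta^2\mathsf{X}_t=\eta\delta^2b-(\mathsf{X}_{t+1}-\mathsf{X}_t)$ gives the contribution $I_\eps-X_1+o(1)$.

{\it Phase 3: the fall.} Fix a small $\alpha>0$. By continuity, $-\Phi_X\ge1/4$ on $[X_1,X_1+\alpha]\times[1-\alpha,Y]$. Within a duration $4\alpha\delta^{-2}+1$, we therefore reach $\mathsf{X}_t>X_1+\alpha$ or $y_t<1-\alpha$. Continue for $\lceil1/(\eta\delta)\rceil$ steps, during which $\mathsf{X}_t$ changes by $O(\delta)$. In the first case $\Phi_y\ge\eps(1-p_1(X))y$, and in the second $\Phi_y\ge a(X)S'(y)$. Either way, $\Phi_y\ge c_\alpha y$ throughout these steps, with $c_\alpha>0$ independent of $\delta$. At the end, $y_t\le Ye^{-c_\alpha/\delta}\le\delta^2$ and $\mathsf{X}_t=X_1+O(\alpha)+o(1)$. The contribution is $O(\alpha)+o(1)$.

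{\it Phase 4: the valley.} Now $\Phi_X=\mathsf{X}_t+O(\delta^4)$. Until $x_t\le R_1$ for the first time, we have
\[
\mathsf{X}_t-\mathsf{X}_{t+1}=\eta\delta^2\mathsf{X}_t\,(1+O(\delta^3)).
\]
The duration is $O(\delta^{-2}\log(1/\delta))$, and the contribution is $X_1+O(\alpha)+o(1)$.

{\it Phase 5: the remainder.} The planar part of $F$ is now $O(\delta^2)$. By gradient dominance, each step multiplies it by at most $1-\eta\delta^2/2$. It is also at least a constant times $\delta^2\|z\|^2$. Hence the sum of $\eta\|z_t\|$ over all later steps is $O(\delta^{-2})$.

The first four phases have total duration $o(\delta^{-3})$, so they end before step $m$. As $|y_t|\le Y$ during them, $\delta^3\eta\sum_ty_t\to0$. The contributions add up to $I_\eps+O(\alpha)+o(1)$, and $\alpha$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:trap}]
Choose a small $\eps$ such that
\[
c_\eps:=\frac{I_\eps(1-A\eps)^{3/2}}{(1+2\eps)\beta_\eps^{1/2}}\ \ge\ c ,
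\]
which is possible because $c_\eps\to c_*$. By scaling costs and step-sizes, we may assume $\beta=\beta_\eps$. Define $\delta$ by $T=I_\eps/((1+2\eps)\delta^3)$, and put $\sigma_\delta=(1-A\eps)\delta^2$. Then $\beta T=c_\eps(\beta/\sigma_\delta)^{3/2}$, so $\beta T\le c\kappa^{3/2}$ implies $\sigma_\delta\ge\sigma$.

A large $\tau$ makes $\delta$ small and $T_s/T$ close to $1$. By {\bf Lemma \ref{Lem:orbit}}, we can choose $\tau$ so that the arithmetic mean of $m_s$ gradient descent iterates from $\K_0$ is always within $\eps/2$ of the center of $\K_0$. All these orbits lie in a bounded sublevel set of $F$. Let $\Omega$ be a ball containing the $1$-neighborhood of this set. Take $f=f^\rho\in\F(\beta,\sigma_\delta)\subset\F(\beta,\sigma)$ from {\bf Lemmas \ref{Lem:transfer}} and {\bf \ref{Lem:F}}, and let $\K=\Exp_{w^*}(\rho\K_0)$.

Consider an epoch started in $\K$. Let $Z_t\in\R^k$ be the coordinates of its iterates, and let $Z_t^0$ be gradient descent on $F$ from the same point. By (\ref{Eq:flat}), as long as $Z_{t-1}\in\Omega$,
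\[
Z_t=Z_{t-1}-\eta_s\bigl(\nabla F(Z_{t-1})+\zeta_t+o(1)\bigr),
\]
where $o(1)\to0$ as $\rho\to0$, uniformly in $\eta_s$, $t$, and the $f_n$. Here $\zeta_t$ is the coordinate vector of $\xi_t-\grad f(w_{t-1})$, which is a uniformly bounded martingale difference. Set $\zeta_t=0$ after the first exit from $\Omega$. Up to and including that exit, Gronwall's inequality gives
\[
\|Z_t-Z_t^0\|\le e^{2\beta T}\Bigl(\max_{j\le m_s}\Bigl\|\eta_s\sum_{i\le j}\zeta_i\Bigr\|+o(1)\Bigr).
\]
Suppose that the maximum is at most $e^{-2\beta T}\eps/4$. For small $\rho$, there is then no exit, and the Karcher mean lies within $3\eps/4+o(1)<\eps$ of the center of $\K_0$.

In case (i), $\zeta_t=0$. In case (ii), we apply the maximal Azuma--Hoeffding inequality to each coordinate. Since $m_s\eta_s^2\le2T\eta_s$, the supposition fails with probability at most $2ke^{-a_0/\eta_s}$, for some $a_0>0$ independent of $s$ and the $f_n$. A union bound over the epochs finishes the proof.
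\end{proof}

\section{Local convergence rate for long epochs}
\label{App:B}

\begin{proof}[Proof of Theorem \ref{Thm:long}]
Fix a snapshot with $0<|w_0|\le\pi/32$. If $w_0=w^*$, the iterates never move. For the analysis, continue the inner loop indefinitely, and let $t_{\rm ex}$ be its first exit from $B(w^*,\pi/32)$. We have $\|\xi_{t+1}\|\le\beta(|w_t|+2|w_0|)$ and $\beta\eta\le1/8$. So the exit point lies in $B(w^*,\pi/16)$, where {\bf Lemma \ref{Lem:QG}} applies.

{\it Reduction to scalar inequalities.} Put $\gamma=\eta\sigma\le1/(8\kappa^3)$, and define
\[
D_t^2=\frac{\E[|w_t|^21_{t<t_{\rm ex}}]}{|w_0|^2},\quad
U_t^2=\frac{2\E[h(w_t)1_{t<t_{\rm ex}}]}{\sigma|w_0|^2},\quad
G_t^2=\frac{\E[\|\grad f(w_t)\|^21_{t<t_{\rm ex}}]}{\sigma^2|w_0|^2}.
\]
Then $D_t\le U_t\le G_t$, $D_0=1$, and $U_0^2\le\kappa$. Moreover,
\[
\eta^2\E[\|\xi_{t+1}\|^21_{t<t_{\rm ex}}]\le8\eta^2\beta^2(U_t^2+1)|w_0|^2=\gamma\nu^2(U_t^2+1)|w_0|^2/\kappa .
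\]
Smoothness and (\ref{Eq:hinge}) now give
\begin{align}
U_{t+1}^2&\le U_t^2-2\gamma G_t^2+\gamma\nu^2(U_t^2+1),\label{Eq:U}\\
D_{t+1}^2&\le D_t^2+2\gamma D_tG_t+\gamma\nu^2(U_t^2+1)/\kappa,\label{Eq:D}
\end{align}
where we have dropped from the left the nonnegative terms of the event $t_{\rm ex}=t+1$. By (\ref{Eq:U}), $U_{t+1}^2\le(1-\gamma)U_t^2+\gamma\nu^2$. Thus
\begin{equation}
\label{Eq:decay}
U_t^2\le\kappa\qquad\text{and}\qquad U_t^2\le\kappa(1-\gamma)^t+\nu^2 .
\end{equation}

We need a second bound on $D_{t+1}$. Let $\phi$ be the restriction of $h$ to the unit speed geodesic from $w^*$ to $w$, and let $l=|w|$. Since $\phi(0)=\phi'(0)=0$,
\[
h(w)+\tfrac12\langle\grad f(w),\Log_ww^*\rangle=\phi(l)-\tfrac l2\phi'(l)=\int_0^l(\tfrac l2-u)\phi''(u)\,du\le\tfrac14\beta l^2 .
\]
Inserting this into (\ref{Eq:hinge}) and using $U_t^2\le\kappa$ yields
\begin{equation}
\label{Eq:D2}
D_{t+1}^2\le(1+\gamma\kappa)D_t^2-2\gamma(U_t^2-1).
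\end{equation}

Put $u_t=\sqrt{U_t^2+\nu^2}$, $v_t=\sqrt{D_t^2+\nu^2}\le u_t$, and $e_t=\nu+\nu^2u_t$. Note that $G_t\ge u_t-\nu$ and $G_t^2/u_t\ge2G_t-u_t\ge G_t-\nu$. By concavity of the square root, (\ref{Eq:U}) and (\ref{Eq:D}) imply
\begin{equation}
\label{Eq:uv}
u_{t+1}\le u_t-\gamma G_t+2\gamma e_t,\qquad v_{t+1}\le v_t+\gamma G_t+\gamma e_t .
\end{equation}
In particular,
\begin{equation}
\label{Eq:budget}
u_{t+1}\le(1-\gamma)u_t+3\gamma e_t,\qquad u_{t+1}+v_{t+1}\le u_t+v_t+3\gamma e_t .
\end{equation}

{\it The transient.} Let $j_0=\lceil\kappa^{-2/3}/\gamma\rceil$ and $\lambda=1/(1+\gamma\kappa)$. Then $\gamma j_0\le2\kappa^{-2/3}$ and $\lambda^{j_0}\le1/(1+\kappa^{1/3})$. Multiplying (\ref{Eq:D2}) by $\lambda^{t+1}$ and summing gives
\[
2\sum_{t<j_0}\gamma\lambda^{t+1}(U_t^2-1)\le1,\qquad\text{where}\quad\sum_{t<j_0}\gamma\lambda^{t+1}=\frac{1-\lambda^{j_0}}\kappa .
\]
Hence some $t_0<j_0$ has $U_{t_0}^2\le1+\frac\kappa2(1+\kappa^{-1/3})$. Summing (\ref{Eq:U}) gives $\gamma\sum_{t<j_0}G_t^2=O(\kappa)$, so $\gamma\sum_{t<j_0}G_t=O(\kappa^{1/6})$ by the Cauchy--Schwarz inequality. Also $\gamma\sum_{t<j_0}(e_t+v_t)=O(1)$ by (\ref{Eq:decay}). With (\ref{Eq:uv}), we conclude that
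\[
W:=u_{t_0}+v_{t_0}\le\sqrt{\kappa/2}+O(\kappa^{1/6}).
\]

{\it The time integral of the distance.} Let $j_1=\lceil(\ln2)/\gamma\rceil$ and $t_1=t_0+j_1$. By (\ref{Eq:decay}), the total error is
\[
\mathcal{E}:=3\gamma\sum_{t<t_1+m}e_t=O(\nu\sqrt\kappa+\nu\sigma T).
\]
The two inequalities in (\ref{Eq:budget}) give, respectively,
\[
\gamma\sum_{t=t_1}^{t_1+m-1}v_t\le u_{t_1}+\mathcal{E}\qquad\text{and}\qquad
\gamma\sum_{t=t_0}^{t_1-1}v_t\le\gamma j_1(W+\mathcal{E})-\gamma\sum_{t=t_0}^{t_1-1}u_t .
\]
The first inequality in (\ref{Eq:budget}) also gives $u_{t_1-j}\ge(1-\gamma)^{-j}(u_{t_1}-\mathcal{E})_+$. Since
\[
\gamma\sum_{j=1}^{j_1}(1-\gamma)^{-j}=(1-\gamma)^{-j_1}-1\ge1,
\]
the subtracted sum is at least $u_{t_1}-\mathcal{E}$. The terms $u_{t_1}$ cancel, and
\[
\gamma\sum_{t=1}^mD_t\le(\ln2+\gamma)W+3\mathcal{E}+O(1)\le\bigl(c_*+O(\kappa^{-1/3}+\nu)\bigr)\sqrt\kappa+O(\nu\sigma T).
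\]
Dividing by $\gamma m=\sigma T=\beta T/\kappa$ shows that $\frac1m\sum_{t=1}^mD_t\le q$. On the event $t_{\rm ex}>m$, {\bf Lemma \ref{Lem:mean}} bounds the new snapshot by $|\bar w|\le\frac1m\sum_t|w_t|$. Minkowski's inequality gives $\E[|\bar w|^21_{t_{\rm ex}>m}]\le q^2|w_0|^2$, which is the contraction.

{\it The exit probability.} By {\bf Lemma \ref{Lem:QG}}, the term dropped from (\ref{Eq:U}) is at least $(\pi/32)^2\,\mathbb{P}(t_{\rm ex}=t+1)/|w_0|^2$. Restoring it and summing over $t<m$ gives
\[
\mathbb{P}(t_{\rm ex}\le m)\le(32/\pi)^2(\kappa+\sigma T)|w_0|^2 .
\]
We sum this over the epochs, using $\E[|\tw^s|^21_{A_s}]\le q^{2s}|\tw^0|^2$.
\end{proof}

\section{Step-size lower bound}
\label{App:C}

We first construct the periodic cross-section of the valley.

\begin{Lem}
\label{Lem:loop}
Let $K_0$ be the $2\times2$ matrix with diagonal entries $1/2$ and off-diagonal entries $1/\sqrt8$. For small $\alpha>0$, there is a smooth periodic family of symmetric positive definite matrices $K(\varphi)$, within $O(\alpha)$ of $K_0$ in $C^2$, such that the solution $P(\varphi)$ of $KP+PK=K'/2$ has $P_{11}(\varphi)=-\alpha^2/8$ for every $\varphi$.
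\end{Lem}
\begin{proof}
Put $p=\frac12+\alpha\cos\varphi$, $D=\frac18e^{-\alpha\sin\varphi}$, and $\ln\lambda=2\alpha\cos\varphi+\frac\alpha2\sin\varphi+\frac{\alpha^2}4\sin2\varphi$. Let
\[
K=\lambda\begin{pmatrix}1-p&\sqrt{p(1-p)-D}\\ \sqrt{p(1-p)-D}&p\end{pmatrix},
\]
which has trace $\lambda$ and determinant $\Delta=\lambda^2D$. By substitution, $K\Sigma+\Sigma K=e_1e_1^T$ is solved by
\[
\Sigma=\frac1{2\lambda\Delta}\begin{pmatrix}\Delta+K_{22}^2&-K_{12}K_{22}\\-K_{12}K_{22}&K_{12}^2\end{pmatrix}.
\]
Therefore
\[
P_{11}=\frac{\tr(\Sigma K')}2=\frac{K_{11}'-K_{22}'+K_{22}\Delta'/\Delta}{4\lambda}=\frac14\Bigl(\frac{\lambda'}\lambda-2p'+p\frac{D'}D\Bigr)=-\frac{\alpha^2}8 .\qedhere
\]
\end{proof}

{\bf The example.} Let $L\ge1$ be a constant to be chosen. With the cutoff $\vartheta$ from the proof of {\bf Lemma \ref{Lem:transfer}}, put
\[
V(\varphi,y)=\tfrac12y^TK_0y+\tfrac12\vartheta(y/L)\,y^T(K(\varphi)-K_0)y,\qquad y\in\R^2 .
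\]
Fix $\alpha$, independently of $L$, so small that $\frac18I\preceq\nabla_y^2V\preceq I$. Until $L$ is chosen, implied constants do not depend on it. We have
\begin{equation}
\label{Eq:V}
V_\varphi=O(\min\{\|y\|,L\}^2),\qquad V_{\varphi\varphi}=O(L^2),\qquad\nabla_yV_\varphi=O(L).
\end{equation}
For $\mu>0$, put $\omega=L^2\mu$ and $\ell=L^3\mu$, and assume that
\begin{equation}
\label{Eq:par}
\ell\le1,\qquad\omega^2\le\eta\le L^{-2},\qquad\eta m\ge1000/\mu .
\end{equation}
Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi'=1$ on $[-1/2,4]$, and $\chi'=0$ outside $[-1,5]$. Choose a smooth $\psi$ with values in $[0,1]$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Write the points of $\R^5$ as $z=(x,\omega y)$, where $y=(y^+,y^-)\in\R^2\times\R^2$, and define
\[
F(z)=\frac\mu2x^2+\omega^2\sum_\pm V\Bigl(\frac{\chi(\pm x)}\ell,y^\pm\Bigr),\qquad
H(z)=\frac\omega{\sqrt\eta}\sum_\pm\psi(\pm x)\,\omega y_1^\pm .
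\]
Since $N\ge2$, there are $\zeta_1,\dots,\zeta_N\in[-2,2]$ with mean $0$ and mean square $1$. The components are $F_n=F+\zeta_nH$.

By (\ref{Eq:V}) and (\ref{Eq:par}), the Hessian of $F$ with respect to $z$ is $O(1)$, and so is the $C^2$ norm of $H$ on $\|z\|\le16$. The last four coordinates of $\nabla F$ have norm at least $\omega\|y\|/8$, and $F_x=\mu x+O(\omega\|y\|)$. Hence $\mu|x|+\omega\|y\|=O(\|\nabla F\|)$. As $2F\le\mu x^2+\omega^2\|y\|^2$, we get $\|\nabla F\|^2\ge2c_1\mu F$ for an absolute $c_1\in(0,1/8)$. Finally, $2F\ge\mu x^2+\omega^2\|y\|^2/8$, and $F$ differs from the quadratic form obtained by setting $K=K_0$ by a bounded function with bounded gradient.

{\bf The iteration.} Run the Euclidean version of {\bf Algorithm \ref{Alg}} from $x=-2$, $y=0$. Let $\tilde x$ be the first coordinate of the current snapshot, and let $\zeta$ be the coefficient drawn at the current step. Write $V^\pm$ for $V$ evaluated at $(\chi(\pm x_t)/\ell,y_t^\pm)$, and put $\psi_t^\pm=\psi(\pm x_t)-\psi(\pm\tilde x)$. Then
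\begin{align}
y_{t+1}^\pm&=y_t^\pm-\eta\nabla_yV^\pm-\sqrt\eta\,\zeta\,\psi_t^\pm e_1,\label{Eq:y}\\
x_{t+1}&=x_t-\eta\mu x_t-\eta L\mu\bigl(\chi'(x_t)V_\varphi^+-\chi'(-x_t)V_\varphi^-\bigr)+\sqrt\eta\,\zeta\,\omega^2r_t .\label{Eq:x}
\end{align}
Here $r_t$ is known at time $t$. If $|\tilde x|\ge2$, then $\psi'(\pm\tilde x)=0$ and $r_t=O(\|y_t\|)$. To remove the oscillating terms in (\ref{Eq:x}), we put $\Gamma(x)=\chi'(x)P(\chi(x)/\ell)$ and
\[
\hat x_t=x_t-L\mu\bigl((y_t^+)^T\Gamma(x_t)y_t^+-(y_t^-)^T\Gamma(-x_t)y_t^-\bigr).
\]
Let $\E_t$ denote expectation given the past.

\begin{Lem}
For every even $p\ge2$, there is $C_p$ such that
\begin{equation}
\label{Eq:mom}
\E_t\|y_{t+1}\|^p\le(1-\eta/16)\|y_t\|^p+C_p\eta .
\end{equation}
If $\tilde x\le-2$ and $|x_t|\le7$, then, with $g(x)=-x+L\alpha^2\chi'(x)/8$,
\begin{equation}
\label{Eq:drift}
\E_t\hat x_{t+1}-\hat x_t=\eta\mu\Bigl(g(x_t)+O\Bigl(\frac{1+\|y_t\|^6}L\Bigr)\Bigr).
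\end{equation}
\end{Lem}
\begin{proof}
The deterministic part of (\ref{Eq:y}) multiplies the norm by at most $1-\eta/8$. The noise is centered and of size $O(\sqrt\eta)$, so by Taylor's formula it adds $O_p(\eta(1+\|y_t\|^{p-2}))$ to the $p$-th moment. Young's inequality gives (\ref{Eq:mom}).

Put $Y=1+\|y_t\|$. For $\|y\|\le L$ we have $\nabla_yV=Ky$ and $V_\varphi=\frac12y^TK'y=2y^TPKy$. For all $y$, it follows that $2y^TP\nabla_yV=V_\varphi+O(\|y\|^4/L^2)$. Using (\ref{Eq:y}), {\bf Lemma \ref{Lem:loop}}, and $\eta\le L^{-2}$, we find
\[
\E_t\bigl[(y_{t+1}^+)^T\Gamma(x_t)y_{t+1}^+\bigr]-(y_t^+)^T\Gamma(x_t)y_t^+
=-\eta\chi'(x_t)\Bigl(V_\varphi^++\frac{\alpha^2}8(\psi_t^+)^2\Bigr)+O\Bigl(\frac{\eta Y^4}{L^2}\Bigr).
\]
Next we replace $\Gamma(x_t)$ by $\Gamma(x_{t+1})$ inside the expectation. By (\ref{Eq:x}),
\[
(x_{t+1}-x_t)/\ell=\eta\,O(Y^2/L^2)+\sqrt\eta\,\zeta\,O(Y/L^2),
\]
with coefficients known at time $t$. Also $\Gamma'=O(\ell^{-1})$ and $\Gamma''=O(\ell^{-2})$. In the Taylor expansion, the only term of order $\sqrt\eta$ is a multiple of $\zeta$ and has mean zero. The replacement therefore costs $O(\eta Y^6/L^2)$.

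The same calculation applies to $y^-$. The terms $V_\varphi^\pm$ cancel against those in (\ref{Eq:x}), and
\[
\frac{\E_t\hat x_{t+1}-\hat x_t}{\eta\mu}=-x_t+\frac{L\alpha^2}8\bigl(\chi'(x_t)(\psi_t^+)^2-\chi'(-x_t)(\psi_t^-)^2\bigr)+O\Bigl(\frac{Y^6}L\Bigr).
\]
Since $\tilde x\le-2$, we have $\psi_t^+=1$ whenever $\chi'(x_t)\ne0$, and $\psi_t^-=0$ whenever $\chi'(-x_t)\ne0$. This proves (\ref{Eq:drift}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:ratchet}]
Put $Z_t^\pm=\pm\hat x_t+C'\mu\|y_t\|^6/L$. By (\ref{Eq:mom}) and (\ref{Eq:drift}), we can choose an absolute $C'$, and then an absolute $L\ge40/\alpha^2$, such that
\begin{equation}
\label{Eq:Z}
\E_tZ_{t+1}^\pm-Z_t^\pm\le\eta\mu\,(\pm g(x_t)+1/4)\qquad\text{if }\tilde x\le-2,\ |x_t|\le7 .
\end{equation}
With this choice, $g\ge1/2$ on $(-\infty,4]$ and $g\le-5$ on $[5,\infty)$. The case $\tilde x\ge2$ is obtained from the symmetry $(x,y^+,y^-)\mapsto(-x,y^-,y^+)$.

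By scaling, we may assume that $\beta\ge L^2$ is an absolute constant so large that $F$ and $2\vartheta(z/8)H$ have Hessian norm at most $\beta/4$. Put $\mu=2\sigma/c_1=\Theta(1/\kappa)$. The hypotheses of the theorem then imply (\ref{Eq:par}), provided that $C$ is large. Below, $o(1)$ refers to $\kappa\to\infty$.

{\it A good event.} Consider the first $\kappa^4$ inner steps, and put $\Lambda=\kappa^{1/20}$. By (\ref{Eq:mom}), $\E\|y\|^{100}\le16C_{100}$ at all iterates. Convexity carries this bound over to the snapshots. By Markov's inequality, $\|y\|\le\Lambda$ throughout, except with probability $O(1/\kappa)$.

At a step with $\|y_t\|\le\Lambda$, $|x_t|\le7$, and $|\tilde x|\ge2$, the martingale differences of $Z^\pm$ are $O(\mu\sqrt\eta\Lambda^5)$. Replace them by zero at all other steps. By the Azuma--Hoeffding inequality, their sum over $j$ consecutive steps exceeds $(1+j\eta\mu)/8$ with probability at most
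\[
\exp\bigl(-\Omega(1/(\mu\Lambda^{10}))\bigr)=\exp(-\Omega(\sqrt\kappa)).
\]
There are at most $\kappa^8$ intervals of steps. So, with probability $1-O(1/\kappa)$, we have $\|y\|\le\Lambda$ throughout and none of these deviations occurs. We work on this event.

{\it One epoch.} Suppose that $\tilde x\in[-6,-2]$. While $|x_t|\le7$, we have $Z_t^\pm=\pm x_t+o(1)$ and $x_{t+1}-x_t=o(1)$. By (\ref{Eq:Z}), any $j$ consecutive steps taken from points of $[-7,4]$ increase $x$ by at least $j\eta\mu/8-1/4$. Any consecutive steps taken from points of $[5,7]$ increase $x$ by at most $1/4$.

It follows that $x_t$ stays above $-7$, that at most $82/(\eta\mu)$ of the iterates $x_1,\dots,x_m$ precede the first one above $4$, and that all later iterates of the epoch lie in $[3,6]$. By (\ref{Eq:par}), the mean of the $x_t$ is at least $3-10\cdot0.082>2.1$ and at most $6$. By symmetry and induction, $2.1\le|\tilde x^s|\le6$ for $1\le s\le\kappa^4/m$, and all the iterates satisfy $\|z\|<8$.

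{\it Transfer to $\M$.} Extend $F$ to $\R^k$ by adding $\|z'\|^2/4$ in the remaining coordinates, which start and stay at zero. Apply {\bf Lemma \ref{Lem:transfer}} with the constants $(\beta/2,\sigma)$ and $\Omega=\{\|z\|\le8\}$, and put
\[
f_n=f^\rho+\zeta_n\rho^2\vartheta(z/8)H(z).
\]
For small $\rho$, these functions are $\beta$-smooth, and their average $f^\rho$ lies in $\F(\beta,\sigma)$. The good event consists of finitely many index sequences. For each of them, (\ref{Eq:flat}) shows that the rescaled run on $\M$ converges to the Euclidean run as $\rho\to0$. For small $\rho$, we therefore have $|\tw^s|>2\rho=|\tw^0|$ for all $1\le s\le\kappa^4/m$ on the good event.
\end{proof}

\end{document}
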